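# A Square-Root Horizon Law for Exploration in Action Space with Deterministic Linear Dynamics and Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rollouts are needed to solve an unknown control problem of horizon $H$. The dynamics are deterministic, linear and time-invariant. The costs are convex, with values in $[0,1]$ per step on feasible trajectories. States and per-step costs are observed exactly.

Our main result is a lower bound. For every $\delta>0$ and large $H$, every randomized learner needs $H^{1/2-\delta}$ rollouts to come within $1/H$ of the optimal total cost. This holds with scalar actions, known dynamics, a time-invariant cost and state dimension only $(\log H)^{O(1/\delta)}$.

Conversely, a method with unconstrained exploratory actions reaches accuracy $\epsilon$ in $\sqrt H$ rollouts times a polynomial in the state dimension, the action dimension and $\log(H/\epsilon)$. So $1/2$ is the optimal exponent of $H$ among guarantees of this form. With only total costs observed, the worst case requires $\Omega(H)$ rollouts.

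## I. Introduction

Responding to the success of black-box random search [1], Vemula, Sun and Bagnell [2] proposed a rule for choosing where to explore. Action space is preferable when the number $d$ of policy parameters exceeds the product of the horizon $H$ and the action dimension $p$. They credited this advantage to knowledge of the policy's Jacobian. They expected the causal structure of rewards to contribute little.

Their evidence consists of experiments and upper bounds for particular gradient estimators, and the same is true of their extended study [3]. It leaves open which part of the dependence on the horizon belongs to the estimators and which part belongs to the problem.

One might hope that none of it belongs to the problem. A longer episode has more unknown actions, but it also returns more costs, and different times interact only through a small state. This suggests a rollout complexity polynomial in the state dimension and nearly independent of $H$.

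We show that no such guarantee is possible. We work in the deterministic, fixed-initial-state setting of [2], with linear dynamics and general convex costs. Every learner pays nearly $\sqrt H$, or else a factor exponential in a power of the state dimension. The rate $\sqrt H$ can be attained with per-step costs, and it cannot be attained without them.

## II. The Structure of Costs

The system is
$$x_{h+1}=Ax_h+Ba_h,\qquad x_h\in\mathbb R^n,\quad a_h\in\mathbb R^p,\quad h=1,\dots,H,$$
with $x_1$ fixed. Write $z_h=(x_h,a_h)$ and $J(z)=\sum_h c_h(z_h)$, where the $c_h:\mathbb R^{n+p}\to\mathbb R$ are unknown convex functions.

Let $Z$ be the set of trajectories satisfying some known closed convex constraints, and assume it is nonempty and compact. For example, the actions may lie in a box, or have the form $\mathbf a=\Phi w$ with $w$ in a convex subset of $\mathbb R^d$. Since the system is deterministic, competing with a box means competing with every feedback policy whose actions stay in it. Let $Z_h$ be the projection of $Z$ on step $h$. We normalize so that $0\le c_h\le1$ on $Z_h$.

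In a *rollout*, the learner starts at $x_1$ and plays arbitrary actions, which need not satisfy the constraints. It observes the states exactly.

- With *per-step feedback*, it observes each cost immediately and may react within the episode.
- With *total feedback*, it observes only the sum of the costs, at the end.

The learner succeeds if it outputs $z\in Z$ with $J(z)\le\min_ZJ+\epsilon$. We count rollouts and do not charge for computation.

Ignoring the sum structure leaves a convex problem in up to $Hp$ variables. General convex problems need a nearly quadratic number of exact evaluations at high accuracy [4]. Dual dynamic programming uses the Markov structure, but its known bounds are exponential in the state dimension [5], and the lower bounds in [6] concern that family of algorithms. Dong et al. [7] minimize sums of low-dimensional convex functions with nearly linearly many sequential subgradient queries. They also discuss interior-point methods with a square-root number of iterations.

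The closest lower bounds for arbitrary algorithms concern parallel convex optimization [8, 9]. Their hard functions couple all the variables. Here, everything passing between the past and the future must fit in a state of polylogarithmic dimension.

## III. Rollout Complexity

The constructions, algorithm and proofs are in the Appendix.

### A. A Lower Bound for Every Learner

**Theorem 1.** *Fix $\delta\in(0,1/2)$. Let $H$ be sufficiently large and $n\ge(\log H)^{42/\delta}$. There are a known system with $p=1$ and a distribution over time-invariant convex costs, normalized as above for the constraints $a_h\in[0,1]$, with the following property. Every randomized learner that uses at most $H^{1/2-\delta}$ rollouts with per-step feedback succeeds at $\epsilon=1/H$ with probability at most $1/100$.*

Suppose a method succeeds with probability $1/2$ using $f(n)\,H^\gamma\operatorname{polylog}(H/\epsilon)$ rollouts, where $0\le\gamma<1/2$. Take $\delta=(1/2-\gamma)/3$ and $H=\lfloor\exp(n^{\delta/42})\rfloor$. Theorem 1 gives $f(n)\ge\exp(n^{\Omega(1)})$.

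The proof hides a sequence of dependent table lookups in the cost, as in pointer chasing [10]. The difficulty is that convexity admits mixtures of pointers. In low dimension, a mixture of wrong pointers can imitate part of the right one, so each lookup amplifies errors.

We control this by running $b$ consecutive stages in many parallel lanes, with the lanes chosen by a saved key. Wrong keys seldom share a lane with the right key. As a result, all $b$ stages together obey the same amplification bound as a single stage. This multiplies the number of lookups by $b$ and the horizon by roughly $b^2$. Nesting the construction increases the number of registers only additively.

### B. Per-Step Costs

**Theorem 2.** *Let $\epsilon,\zeta\in(0,1/2)$. For unknown $(A,B)$ and costs as in Section II, a learner with per-step feedback succeeds with probability at least $1-\zeta$ using*
$$\sqrt H\cdot\operatorname{poly}\big(n+p,\ \log(H/(\epsilon\zeta))\big)$$
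*rollouts.*

The bound does not depend on the number of policy parameters. It needs no smoothness, strong convexity or controllability. The proof adapts known methods: robust path following [11, 12], the entropic barrier [13], and local sampling as discussed in [7]. We give it in full because we need function values only, general convex constraints, and a simulation by rollouts.

### C. Total Costs

**Theorem 3.** *For every $d\le Hp$, there is a problem class with $d$ policy parameters on which total feedback requires at least $d/4-1$ rollouts to succeed with probability $1/2$ at any $\epsilon\le1/8$. This holds even if episodes may be stopped early to reveal the cost so far. If early stopping is allowed, $H\cdot\operatorname{poly}(n+p,\log(H/(\epsilon\zeta)))$ rollouts suffice for every problem in Section II, with probability at least $1-\zeta$.*

Take $p=1$, polylogarithmic $n$, $\epsilon=1/H$ and $d=H^{0.9}$. The rule $d<Hp$ recommends black-box search. In the worst case, however, any such method needs $\Omega(H^{0.9})$ rollouts, while exploration in action space with per-step costs needs $H^{0.5+o(1)}$. This comparison concerns linearly parameterized action sequences, whereas the estimators in [2] parameterize state feedback.

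## IV. Conclusion

For deterministic linear systems with convex costs, the optimal horizon exponent with per-step feedback is $1/2$ among guarantees polynomial in $n$, $p$ and $\log(H/\epsilon)$. With total feedback it is at least $1$, and it equals $1$ when early stopping is allowed. Knowing when each cost was incurred is therefore worth at least a quadratic improvement in the horizon.

Our upper bounds use exact observations and unconstrained exploration. We have not determined the exponent for total feedback with episodes of fixed length. Theorem 1 makes no claim for constant state dimension.

## Appendix

Notation introduced in a subsection is local to it.

### A. Detailed Construction and Analysis for the Lower Bound

Fix integers $L\ge1$ and $b\ge2$. Set
$$r=14L(L+1),\qquad m=4r,\qquad D=b^L,$$
and choose a prime $q\in[bm,2bm]$.

#### 1) The circuit

A *pointer* is an element of $\mathbb F_q^{14L}$, so there are $N=q^{14L}$ pointers. A *label* is a tuple of pointers $\sigma=(\sigma_1,\dots,\sigma_L,\pi)\in\mathbb F_q^r$. Its *level-$\ell$ key* is $(\sigma_\ell,\dots,\sigma_L)$.

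Let $P_{\ell,\sigma}$ be the polynomial whose coefficient vector is this key, constant term first. Polynomials of distinct keys agree at fewer than $r$ points. Using polynomials to obtain sets with small intersections goes back to [14].

Fix disjoint sets $E_1,\dots,E_b\subset\mathbb F_q$ of size $m$. Let $T_1,\dots,T_D$ be tables mapping labels to pointers, with all entries independent and uniform.

A circuit moves mass along wires, and each piece of mass carries a label. A level-0 circuit is a single *table gate*, which replaces $\pi$ by $T_t(\sigma)$ for its assigned table $T_t$. A level-$\ell$ circuit uses $b^\ell$ consecutive tables and has two parts.

1. A *copy gate* overwrites each of $\sigma_1,\dots,\sigma_\ell$ by $\pi$.
2. Stages $j=1,\dots,b$ follow in order. Stage $j$ has one *lane* for each $(e,v)\in E_j\times\mathbb F_q$.
   - A *split gate* sends a fraction $1/m$ of the mass labelled $\sigma$ to lane $(e,P_{\ell,\sigma}(e))$, for each $e\in E_j$.
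   - Each lane holds a level-$(\ell-1)$ circuit using the $j$th group of $b^{\ell-1}$ tables.
   - A *merge gate* collects the lanes on one wire.

The stages preserve the level-$\ell$ key. All lanes of a stage compute the same map on labels, so mass entering with a single label also leaves with a single label.

We use the level-$L$ circuit with input label $0$. Let $\sigma^{(t)}$ be the label it presents to $T_t$, and put $\pi_t=T_t(\sigma^{(t)})$. The label $\sigma^{(t+1)}$ is determined by $\pi_1,\dots,\pi_t$ and has last component $\pi_t$. The output label $\sigma^{\rm out}$ has last component $\pi_D$.

Number the gates $1,\dots,G$ in execution order, finishing each lane before starting the next. The gate count satisfies $G_\ell=1+b(2+mqG_{\ell-1})$ with $G_0=1$, so $G\le(2q^2)^L$. Call a wire *live* between the gate that produces it and the gate that consumes it. Each level adds at most $mq-1$ live wires, so at most $W=Lmq$ are live at once.

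#### 2) A linear certificate

Let $Q_\sigma$ be the polynomial with coefficient vector $\sigma$. The feature vector $\phi(\sigma)\in\{0,1\}^s$ consists of:

- the constant $1$;
- the indicators $\mathbb 1[P_{\ell,\sigma}(e)=v]$, for $\ell\le L$ and $e,v\in\mathbb F_q$;
- the indicators $\mathbb 1[Q_\sigma(e)=v]$, for $e,v\in\mathbb F_{q^2}$.

Thus $s\le2q^4$. A function of labels has *weight at most $M$* if it equals $\langle\lambda,\phi(\cdot)\rangle$ for some $\lambda$ with $\|\lambda\|_1\le M$.

Set $\eta=1/(4b)$ and $\mu=1/(32b^2)$. Let $\Delta(\sigma,\tau)$ be the fraction of $\mathbb F_{q^2}$ on which $Q_\sigma\ne Q_\tau$. Then $\Delta(\cdot,\tau)$ has weight at most $2$. Since $r/q^2\le\mu$,
$$\Delta(\tau,\tau)=0,\qquad 1-\mu\le\Delta(\sigma,\tau)\le1\quad(\sigma\ne\tau).\tag{1}$$

The next lemma is the central step. Its amplification factor $1+\eta$ does not depend on the level.

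**Lemma 4.** *Suppose a level-$\ell$ circuit maps $\tau$ to $\tau'$. Each wire $w$ can be given a function $V_w$ of weight at most $5\cdot2^\ell-1$ such that:*

1. *$V_{\rm in}=(1+\eta)\Delta(\cdot,\tau)$ and $V_{\rm out}=\Delta(\cdot,\tau')$.*
2. *For every gate, input wire and label, the mass-weighted average of $V$ after the gate is at most its value before the gate.*

*Proof.* At level 0, both values vanish for the input $\tau$. Any other input has value at least $(1+\eta)(1-\mu)\ge1$ before the gate and at most $1$ after it.

Let $\ell\ge1$. Let $\tau_j$ be the label entering stage $j$ on input $\tau$, and put $\tau_{b+1}=\tau'$. These labels have a common level-$\ell$ key, with polynomial $P^*$. Define
$$M_j(\sigma)=\tfrac1m\,\big|\{e\in E_j\cup\dots\cup E_b:\ P_{\ell,\sigma}(e)\ne P^*(e)\}\big|,$$
$$\gamma_j=1+2(\eta+\mu)(b+1-j)\le2.$$
Here $M_{b+1}=0$. On the wire entering stage $j$, or on the output wire when $j=b+1$, put
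$$V_j=\gamma_j\Delta(\cdot,\tau_j)-2\eta M_j.$$

Call the lanes $(e,P^*(e))$ *true*. On the wires of a true lane in stage $j$, put $\gamma_{j+1}V'_w-2\eta M_{j+1}$, where $V'$ is given by induction for the input $\tau_j$. On all wires of the other lanes, put $\gamma_{j+1}-2\eta M_{j+1}$.

*Gates inside lanes.* These preserve $M_{j+1}$. Property 2 holds by induction in true lanes, and with equality in the other lanes.

*Merge gates.* A true lane ends with exactly $V_{j+1}$. Any other lane ends with at least $V_{j+1}$, because $\Delta\le1$.

*Split gates.* The label $\tau_j$ enters only true lanes, and all its values are zero. For $\sigma\ne\tau_j$, the fraction sent to lanes that are not true is $f=M_j(\sigma)-M_{j+1}(\sigma)$. The average after the gate is at most
$$\gamma_{j+1}+2\eta(1-f)-2\eta M_{j+1}(\sigma)=\gamma_j-2\mu-2\eta M_j(\sigma).$$
By (1), this is at most $V_j(\sigma)$.

*The copy gate.* Suppose it sends $\sigma$ to $\hat\sigma$. If $\hat\sigma=\tau_1$, then $V_1(\hat\sigma)=0\le V_{\rm in}(\sigma)$. Otherwise $\sigma\ne\tau$. After copying, a label is determined by its level-$\ell$ key, so $\hat\sigma$ and $\tau_1$ have different keys. Hence $M_1(\hat\sigma)\ge b-r/m=b-\frac14$, and
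$$V_1(\hat\sigma)\le1+2b\mu+\tfrac\eta2=1+\tfrac{3\eta}4\le(1+\eta)(1-\mu)\le V_{\rm in}(\sigma).$$

Finally, $2\eta M_j$ has weight at most $4\eta b=1$. Each level therefore at most doubles the weight bound and adds one, starting from $4$ at level 0. ∎

#### 3) The control problem

A label $\sigma$ is *admissible* on a wire if $P_{\ell,\sigma}(e)=v$ whenever that wire lies inside lane $(e,v)$ of a level-$\ell$ circuit. On the input wire of the whole circuit, only $0$ is admissible. Every wire has an admissible label, as one sees by choosing the constant terms for $\ell=L,\dots,1$ in turn. A *token* is a wire together with an admissible label. Gates send tokens to mixtures of tokens.

Let $\nu=Ws\le2q^7$, and view $\mathbb R^\nu$ as $W$ registers. For each $g=0,\dots,G$, give distinct registers to the wires that are live after gate $g$. Encode a token $\omega=(w,\sigma)$ by the vector $X_g(\omega)$ that has $\phi(\sigma)$ in the register of $w$ and zeros elsewhere.

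For a token $\omega$ live before gate $g$, let $X_g^+(\omega)$ be the mass-weighted average of the encodings of its successors. A token not entering the gate is its own successor. Define
$$K_g=\operatorname{conv}\big\{(X_{g-1}(\omega),X_g^+(\omega))\big\}_\omega\subset[0,1]^{2\nu}.$$
We call the displayed pair the *generator* of $\omega$.

The system is a shift register holding the last $2\nu$ scalar actions, initially zero. Divide the first $(G+1)\nu$ actions into vectors of length $\nu$, named in reverse order $y_G,y_{G-1},\dots,y_0$. At step $(G-g+2)\nu+1$, the state consists of $y_g$ and $y_{g-1}$. The cost of that step is
$$\operatorname{dist}\big((y_{g-1},y_g),K_g\big)/\sqrt{2\nu}.$$
At all other steps, the cost is $\operatorname{dist}(x,[0,1]^{2\nu})/\sqrt{2\nu}$. These costs are convex and take values in $[0,1]$ on $Z$. Encoding the actual flow of mass through the circuit gives $\min_ZJ=0$.

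To make the cost time-invariant, add a unit vector $u_h\in\mathbb R^2$ that rotates by $2\pi/H$ at each step, and put
$$c(x,u)=\max_{h\le H}\left\{c_h(x)+\frac{\langle u,u_h\rangle-1}{1-\cos(2\pi/H)}\right\}.$$
This function is convex. Each $c_h$ is a normalized distance to a subset of the cube, so any two differ by at most $1$ everywhere. Hence $c(x,u_h)=c_h(x)$ for all $x$.

**Lemma 5.** *There is a decoding rule, independent of the tables, that recovers $\sigma^{\rm out}$ from every trajectory with $J\le1/(80\cdot2^L\nu)$.*

*Proof.* Apply Lemma 4 to the whole circuit. For $g\ge1$, collect the coefficient vectors of the live wires in $\lambda_g\in\mathbb R^\nu$. Then $\|\lambda_g\|_2\le5\cdot2^L\sqrt W$. Put $\lambda_0=0$, which gives the correct value on the single input token.

Property 2 implies $\langle\lambda_g,v\rangle\le\langle\lambda_{g-1},u\rangle$ for all $(u,v)\in K_g$. Let $\delta_g$ be the distance from $(y_{g-1},y_g)$ to $K_g$. Telescoping gives
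$$\langle\lambda_G,y_G\rangle\le5\cdot2^L\sqrt{2W}\sum_g\delta_g\le10\cdot2^L\nu J\le\tfrac18.$$

Let $\Lambda_\tau$ be the linear form on the output register that represents $\Delta(\cdot,\tau)$ with weight at most $2$. We may take $\Lambda_{\sigma^{\rm out}}=\langle\lambda_G,\cdot\rangle$. For $\tau\ne\sigma^{\rm out}$, inequality (1) gives $\Lambda_\tau+\Lambda_{\sigma^{\rm out}}\ge1-\mu$ on all mixtures of output tokens.

The vector $y_G$ is within $\delta_G\le1/80$ of such a mixture. Therefore
$$\Lambda_\tau(y_G)\ge1-\mu-4\delta_G-\tfrac18>\tfrac18.$$
So $\sigma^{\rm out}$ is the unique minimizer of $\tau\mapsto\Lambda_\tau(y_G)$. ∎

#### 4) What rollouts reveal

An exact real number could encode a great deal of information. We handle this with a deletion argument, in the spirit of the sampling lemma [15].

**Lemma 6.** *A learner using fewer than $(b/m)^L$ rollouts guesses $\pi_D$ with probability at most $1/q$.*

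*Proof.* Fix the learner's random seed. Only the costs belonging to table gates are unknown.

Consider a step that evaluates the distance to such a set $K_g$. By Carathéodory's theorem, the nearest point is a convex combination of at most $2\nu+1$ generators. Fix an ordering of all sets of at most $2\nu+1$ tokens. The *witness* of the step is the first set whose generators contain the nearest point in their convex hull.

If the gate uses $T_t$ and its witness contains the label $\sigma$ on the gate's input wire, we say that the step *exposes* the entry $(t,\sigma)$. A run exposes at most $S=DG(2\nu+1)$ entries.

Write $e_t=(t,\sigma^{(t)})$. Define *run $t$* by deleting the generator of $e_t$ from every table gate in which it occurs, and running the learner on the resulting costs. The polytopes remain nonempty, because admissibility does not restrict $\pi$ at these gates.

Deleting a generator outside the witness changes neither the nearest point nor the witness. So the real run agrees with run $t$ at all steps before it first exposes $e_t$.

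Condition on $T_1,\dots,T_{t-1}$, which determine $e_t$, and then on all remaining entries except $e_t$. Run $t$ is now fixed, while $\pi_t$ is uniform. Distinct values of $\pi_t$ give distinct entries $e_{t+1}$. For $t<D$, run $t$ therefore exposes $e_{t+1}$ with probability at most $S/N$. Likewise, run $D$ guesses $\pi_D$ with probability at most $1/N$.

The union of these events has probability at most
$$DS/N\le q^{2L}\,q^{3L}\,q^8/q^{14L}\le1/q.$$
Outside this union, a correct guess requires the real run to expose all of $e_1,\dots,e_D$, with their first exposures in that order.

It remains to bound the progress made in one episode. The entry $e_t$ occurs only at gates using $T_t$ whose enclosing lanes are all true. Call these gates *active*. An episode visits gates in reverse execution order, so it visits the stages of each circuit in the order $b,\dots,1$.

Within a level-$\ell$ circuit, a subsequence of active gates with increasing table indices must therefore stay in a single stage. That stage has $m$ true lanes. By induction, the subsequence has length at most $m^\ell$.

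Thus each episode contains at most $m^L$ of the ordered first exposures. All $b^L$ of them require at least $(b/m)^L$ episodes. ∎

**Proof of Theorem 1.** Put $H_*=(8b^2m^2)^{L+4}$. From $q\le2bm$,
$$(G+1)\nu+1\le H_*,\qquad80\cdot2^L\nu\le H_*,\qquad2\nu+2\le(3bm)^7.$$
The construction therefore fits any $H\ge H_*$ and $n\ge(3bm)^7$, after adding idle steps and zero coordinates. By Lemmas 5 and 6, fewer than $(b/m)^L$ rollouts reach accuracy $1/H$ with probability at most $1/q\le1/100$.

Set $K=\lceil2/\delta\rceil$ and $b=m^K$, so that $H_*$ depends only on $L$. Choose the largest $L$ with $H_*(L)\le H$. As $H\to\infty$, we have $\log H_*(L+1)/\log H_*(L)\to1$. Hence
$$\frac{\log\big((b/m)^L\big)}{\log H}\longrightarrow\frac{K-1}{2K+2}>\frac12-\delta.$$
Also $L=o(\log H)$, so eventually $3m\le(\log H)^2$. Then
$$(3bm)^7\le(\log H)^{14(K+1)}\le(\log H)^{42/\delta}.\qquad∎$$

### B. Detailed Algorithm and Analysis for Per-Step Costs

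#### 1) From rollouts to evaluations

A *round* evaluates every $c_h$ at one point of $Z_h$. The points need not lie on a common trajectory.

**Lemma 7.** *After $p+1$ initial rollouts, each round can be simulated by $n+1$ rollouts.*

*Proof.* We have $x_h=A^{h-1}x_1+\sum_{j<h}A^{h-1-j}Ba_j$. The zero action sequence and the $p$ unit impulses at step 1 identify this affine map.

Let $\mathcal R$ be the range of $[B,AB,\dots,A^{n-1}B]$. By Cayley–Hamilton, the states reachable at step $h+n$ form a single coset of $\mathcal R$. From any state reachable at step $h$, the next $n$ actions can reach that entire coset. One rollout can therefore visit the requested state–action pairs at all steps in one residue class modulo $n+1$. ∎

#### 2) Log-concave distributions

Put $k=n+p$. Work in the affine hull of each $Z_h$, and discard steps for which $Z_h$ is a point. We use four facts about a density proportional to $e^{-f}$, with $f$ convex.

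- **(F1)** Every affine functional $U$ with mean $0$ and variance $1$ satisfies $\Pr(|U|>t)\le e^{1-t}$. In dimension at most $k$, a point $y$ within Mahalanobis distance $1/9$ of the mean satisfies $f(y)\le\min f+5k$ [16, Lemma 5.7 and Theorem 5.14].
- **(F2)** In dimension at most $k$, $\operatorname{Var}f\le k$ [17].
- **(F3)** Suppose the domain is a known convex body of dimension at most $k$, and $\max f-\min f\le M$. Then one can sample within total variation $\xi$ using $\operatorname{poly}(k,\log((M+2)/\xi))$ evaluations of $f$ [16, 18].
- **(F4)** Let $\psi_h(\theta)=\log\int_{Z_h}e^{\langle\theta,z\rangle}dz$. Its conjugate $\psi_h^*$ is smooth inside $Z_h$ and tends to infinity at the boundary. The distribution proportional to $e^{\langle\nabla\psi_h^*(y),z\rangle}$ on $Z_h$ has mean $y$ [13].

Write $\|v\|_M^2=v^\top Mv$.

**Lemma 8.** *There is an absolute constant $C_0\ge1$ with the following property. Let $X$ and the scalar $Y$ be linear images of one log-concave random vector. Suppose $X$ has covariance $\Sigma\succ0$, and $Y$ has standard deviation at most $u\le1/C_0$. After reweighting by $e^Y$, the new mean and covariance satisfy*
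$$\|\mathbb E'X-\mathbb EX-\operatorname{Cov}(X,Y)\|_{\Sigma^{-1}}\le C_0u^2,$$
$$(1+C_0u)^{-1}\Sigma\preceq\Sigma'\preceq(1+C_0u)\Sigma.$$

*Proof.* Center $Y$. For small $u$, the tail bound in (F1) gives $e^Y/\mathbb Ee^Y=1+Y+R$ with $\|R\|_{L^2}=O(u^2)$. Let $U$ be a centered affine functional of $X$ with unit variance. By (F1), $\mathbb EU^4=O(1)$. Cauchy–Schwarz gives $\mathbb E'U=\mathbb E[UY]+O(u^2)$ and $\mathbb E'U^2=1+O(u)$. These bounds are uniform in $U$, which proves both claims for large enough $C_0$. ∎

#### 3) The algorithm

The algorithm maintains $y\in Z$, vectors $\theta_h$, and a scalar $\beta>0$. Put
$$f_h(z)=\beta c_h(z)-\langle\theta_h,z\rangle.$$
Let $\bar z_h$ and $\Sigma_h$ be the mean and covariance of the density proportional to $e^{-f_h}$ on $Z_h$. Define the residual $\rho_h=\|y_h-\bar z_h\|_{\Sigma_h^{-1}}$. The constants are
$$\bar\rho=\frac1{100C_0},\qquad\Theta=600H^{3/2},\qquad\lambda=\frac{2\log\Theta}{\bar\rho},$$
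$$\alpha=\frac1{100\lambda},\qquad u_0=\frac{\alpha}{100\sqrt H},\qquad\eta=\frac{u_0}{\sqrt{k+1}}.$$
In particular, $\alpha\le\bar\rho/1200$.

**Algorithm 1: Path Following in Action Space**

1. Set $y=\arg\min_{z\in Z}\sum_h\psi_h^*(z_h)$, $\theta_h=\nabla\psi_h^*(y_h)$ and $\beta=\bar\rho/4$.
2. By sampling, obtain estimates satisfying
$$\|\hat z_h-\bar z_h\|_{\Sigma_h^{-1}}\le\alpha,\qquad(1-\alpha)\Sigma_h\preceq\hat\Sigma_h\preceq(1+\alpha)\Sigma_h.\tag{2}$$
3. Set $\hat\rho_h=\|y_h-\hat z_h\|_{\hat\Sigma_h^{-1}}$ and
$$w_h=\frac{\alpha e^{\lambda\hat\rho_h}}{(\sum_je^{2\lambda\hat\rho_j})^{1/2}},\qquad t_h=\min\{1,w_h/\hat\rho_h\},\qquad v_h=t_h(\hat z_h-y_h).$$
4. Compute
$$y^+=\arg\min_{z\in Z}\ \langle\theta,z\rangle+\tfrac12\sum_h\|z_h-y_h-v_h\|^2_{\hat\Sigma_h^{-1}},$$
and put $g_h=\hat\Sigma_h^{-1}(y_h^+-y_h-v_h)$.
5. Update $y\leftarrow y^+$, $\theta\leftarrow(1+\eta)(\theta+g)$ and $\beta\leftarrow(1+\eta)\beta$.
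6. Return $y$ if $\beta\ge5kH/\epsilon$. Otherwise go to line 2.

**Lemma 9.** *As long as (2) holds, $y$ minimizes $\langle\theta,\cdot\rangle$ over $Z$, and $\rho_h\le\bar\rho$ for every $h$.*

*Proof.* Put $\varphi_h=e^{\lambda\rho_h}$ and $\Psi=\sum_h\varphi_h$. We maintain $\Psi\le\Theta^2=e^{\lambda\bar\rho}$, which implies the bound on the residuals.

*Initialization.* A relative interior point of $Z$ projects into the interior of every $Z_h$. So line 1 is well defined, and its optimality condition gives the first claim.

At $\beta=0$, (F4) gives $\bar z_h=y_h$. Raising $\beta$ changes the density by a factor in $[e^{-\beta},e^\beta]$. Thus $\rho_h\le(e^\beta-1)e^{\beta/2}\le\bar\rho/2$, and $\Psi\le H\Theta\le\Theta^2$.

*Size of a step.* By optimality in line 4, $y^+$ minimizes $\langle\theta+g,\cdot\rangle$ over $Z$. This preserves the first claim. Combining it with the optimality of $y$ gives $\langle g,y^+-y\rangle\le0$. Hence
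$$\sum_h\|g_h\|_{\hat\Sigma_h}^2\le-\langle g,v\rangle.$$
Since $\sum_h\|v_h\|^2_{\hat\Sigma_h^{-1}}\le\sum_hw_h^2=\alpha^2$, Cauchy–Schwarz gives
$$\sum_h\|g_h\|_{\hat\Sigma_h}^2\le\alpha^2.\tag{3}$$
So the numbers $u_h=\|g_h\|_{\Sigma_h}$ satisfy $\sum_hu_h^2\le4\alpha^2$.

*Change of one residual.* Let $a_h'=\|y_h+v_h-\bar z_h\|_{\Sigma_h^{-1}}$. By (2),
$$|\hat\rho_h-\rho_h|\le2\alpha,\qquad a_h'\le(1-t_h)\rho_h+t_h\alpha.$$
Let $I=\{h:\rho_h\ge\bar\rho/2\}$. Then $a_h'\le\rho_h-0.9w_h$ on $I$, and $a_h'\le\bar\rho/2$ outside $I$.

We have $y_h^+=y_h+v_h+\hat\Sigma_hg_h$. By Lemma 8, adding $g_h$ to $\theta_h$ moves the mean by $\Sigma_hg_h$, up to an error of norm $C_0u_h^2$. The residual then becomes at most
$$(1+C_0u_h)(a_h'+\alpha u_h+C_0u_h^2)\le a_h'+u_h/50.$$

Next, $f_h$ is multiplied by $1+\eta$. Lift its distribution to the log-concave density proportional to $e^{-t}$ on $\{(z,t):t\ge f_h(z)\}$. Here $t-f_h(z)$ is an independent exponential variable, so $\operatorname{Var}t\le k+1$ by (F2). The multiplication corresponds to reweighting by $e^{-\eta t}$. By Lemma 8, it increases the residual by at most $3u_0$.

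The new residual is therefore at most $a_h'+e_h$, where $e_h=u_h/50+3u_0$ and $\|e\|_2\le\alpha/10$.

*Change of the potential.* Since $\lambda\alpha=1/100$, we have $w_h\ge0.96\,\alpha\varphi_h/\|\varphi\|_2$. Consequently,
$$\sum_{h\in I}\varphi_hw_h\ge0.96\,\alpha\|\varphi\|_2-\alpha H\Theta.$$
On $I$, the new $\varphi_h$ is at most $\varphi_h(1-0.8\lambda w_h+1.1\lambda e_h)$. Outside $I$, it is at most $2\Theta$. Summing and applying Cauchy–Schwarz,
$$\Psi^+\le\Psi-\frac{\|\varphi\|_2}{200}+3H\Theta\le\Big(1-\frac1{200\sqrt H}\Big)\Psi+3H\Theta\le\Theta^2.\qquad∎$$

**Proof of Theorem 2.** By Lemma 9 and (F1), every $z\in Z$ satisfies
$$\beta c_h(y_h)+\langle\theta_h,z_h-y_h\rangle\le\beta c_h(z_h)+5k.\tag{4}$$
Sum over $h$ and use $\langle\theta,z-y\rangle\ge0$. This gives $J(y)\le J(z)+5kH/\beta$, so the output is $\epsilon$-optimal. The number of iterations is
$$T=O\big(\sqrt{kH}\,\log(2H)\log(kH/\epsilon)\big).$$

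It remains to implement line 2. By (4), each term $\langle\theta_h,z_h-y_h\rangle$ is at most $\beta+5k$. Their sum is nonnegative, so each is at least $-H(\beta+5k)$. The range of $f_h$ on $Z_h$ is therefore polynomial in $H$, $k$ and $1/\epsilon$, and (F3) applies.

In isotropic coordinates, (F1) shows that $\operatorname{poly}(k,1/\alpha,\log(HT/\zeta))$ independent samples give (2) with failure probability at most $\zeta/(2HT)$. Choose the sampling error so that the total variation errors sum to at most $\zeta/2$. A union bound gives overall failure probability at most $\zeta$.

Run the $H$ samplers in parallel. Each iteration then takes $\operatorname{poly}(k,\log(H/(\epsilon\zeta)))$ rounds. Lemma 7 converts these rounds into rollouts. ∎

### C. Analysis for Total Costs

**Proof of Theorem 3.** The lower bound is a standard linear-measurement argument. Take $A=B=0$. Constrain the action sequence to the unit ball of a $d$-dimensional subspace of $\mathbb R^{Hp}$. Draw $g$ uniformly from the unit sphere of that subspace, and put
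$$c_h(x,a)=\tfrac12(1+\langle g_h,a\rangle).$$
Success requires $\langle g,\mathbf a\rangle\le-3/4$.

Fix the learner's seed. Each of its $R$ rollouts, whether stopped early or not, reveals one linear measurement of $g$. Treat the output as one further measurement. We may assume $R+1\le d$.

Project the measurement directions on the subspace and orthonormalize them in order, supplying a new direction whenever one is redundant. By rotation invariance, the resulting coordinates are distributed as the first $R+1$ coordinates of a uniform unit vector. Hence $\mathbb E\langle g,\mathbf a\rangle^2\le(R+1)/d$. Success with probability $1/2$ forces $R+1\ge9d/32\ge d/4$.

For the upper bound, two rollouts stopped after steps $h$ and $h-1$ evaluate $c_h$ at any chosen point of $Z_h$. We run Algorithm 1 with lazy updates, as in [11, 12].

Compute each fresh estimate with $\alpha/4$ in place of $\alpha$ in (2). Keep the estimate for step $h$ until the accumulated sum of $2\|g_h\|_{\hat\Sigma_h}+u_0$ exceeds $\alpha/(20C_0)$. Until then, Lemma 8 shows that the covariance changes by a factor of at most $e^{\alpha/20}$, and that the mean moves by at most $\alpha/8$ in the original norm. So (2) remains valid.

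By (3), these sums increase in total by at most $3\alpha\sqrt H$ per iteration. The algorithm therefore computes $H+O(T\sqrt H)$ estimates. Each uses $\operatorname{poly}(k,\log(H/(\epsilon\zeta)))$ evaluations, which gives the stated bound. ∎
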